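# On Spurious M-Stationary Points of MPEC Reformulations under an Abadie-Type Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every program whose feasible set is a finite union of polyhedra can be rewritten, with auxiliary variables, as a mathematical program with equilibrium constraints (MPEC). We ask whether this can be done without creating new M-stationary points for any objective function. We admit all continuously differentiable reformulations that satisfy the MPEC-Abadie constraint qualification, with any number of variables and constraints. For the graph of the normal cone mapping of a convex polyhedron, we show that such a reformulation exists if and only if the polyhedron is simple. For nonnegative variables with forbidden supports, it exists if and only if the minimal forbidden supports are pairwise disjoint. Both results follow from a new theorem of the alternative for M-multipliers.

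## 1 Introduction

We consider the disjunctive program

$$\min\ f(x)\quad\text{s.t.}\quad x\in X, \tag{1}$$

where $f$ is continuously differentiable and $X\subseteq\mathbb R^n$ is a finite union of convex polyhedra. Every such set is the projection of the solution set of an affine complementarity system [2, Theorem 17]. Hence (1) can be written, in many ways, as an MPEC in the variables $z=(x,y)$:

$$
\begin{aligned}
\min\quad & f(x)\\
\text{s.t.}\quad & g(z)\le 0,\quad h(z)=0,\\
& G(z)\ge0,\quad H(z)\ge0,\quad G(z)^TH(z)=0.
\end{aligned}\tag{2}
$$

We allow $g,h,G,H$ to be arbitrary continuously differentiable maps.

Flegel and Kanzow [6, Theorem 3.9], following Ye [12], showed that a local minimizer of (2) is M-stationary under an Abadie-type condition, MPEC-ACQ. To do so, they carried several concepts over from optimization problems with variational inequality constraints (OPVICs, see [11]) to the format (2), where no coderivatives are needed. However, (1) has an M-stationarity condition of its own [7], namely

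$$-\nabla f(x)\in N(x,X), \tag{3}$$

where $N$ is the limiting normal cone. This paper asks whether anything must be lost in passing from (3) to M-stationarity for (2).

As an example, let $X$ consist of the three nonnegative coordinate axes of $\mathbb R^3$, described by the complementary pairs $(x_1,x_2)$, $(x_1,x_3)$, $(x_2,x_3)$. For $f(x)=x_1+x_2-x_3$, the origin violates (3). It is nevertheless M-stationary, with multipliers $(1,1)$, $(0,-1)$, $(0,0)$.

Such defects of a *given* reformulation are well documented. Dempe and Dutta [4] showed that treating lower level multipliers as variables can create local minimizers. Adam, Henrion and Outrata [1] compared M-stationarity for a generalized equation and for its Karush-Kuhn-Tucker (KKT) form. They found agreement under linear independence of the lower level constraints, and differences without it. Benko and Mehlitz [3] extended the comparison to general implicit variables, and Gfrerer and Ye [8] developed optimality conditions that avoid the KKT form. These results leave open the possibility that some other choice of variables and constraints removes the defect. We know of no earlier result that excludes this.

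Call a reformulation satisfying MPEC-ACQ *exact* if, for every $f$, all its M-stationary points satisfy (3). We decide the existence of an exact reformulation for two classes of sets.

- If $X$ is the graph of the normal cone mapping of a convex polyhedron, one exists if and only if the polyhedron is simple (Theorem 4.4). This graph is the feasible set of the most basic OPVIC.
- If $X$ consists of the nonnegative vectors whose support contains no member of a given family, one exists if and only if the minimal members are pairwise disjoint (Theorem 4.2). In particular, the example above cannot be repaired.

Our starting point is an idea of Harder [9, 10], who obtains M-multipliers as convex combinations of multipliers for the individual branches, in [10] by a fixed point argument. We let the objective gradient vary with the branch, and we arrange that the equations holding at the fixed point are linearly independent. This lets us eliminate all but a prescribed number of complementary pairs, however many the reformulation has.

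Section 2 reduces the question to linear systems. Section 3 proves the theorem of the alternative, and Section 4 derives the two classifications.

Our notation is as follows. We write $e_i$ for the $i$-th unit vector and $\Pi_C$ for the Euclidean projection onto $C$. The dual cone of $C$ is $C^*=\{c\mid c^Tx\ge0\ \forall x\in C\}$. A *polyhedral set* is a finite union of convex polyhedra. A map is *piecewise linear* if it is linear on each of finitely many convex polyhedral cones covering the space. A cone is *simplicial* if it is generated by linearly independent vectors.

## 2 Preliminaries

Let $\mathcal T(x,X)$ denote the tangent cone to $X$ at $x$. If $X$ is polyhedral, this cone consists of all $w$ with $x+tw\in X$ for small $t>0$, and $X$ coincides with $x+\mathcal T(x,X)$ near $x$. For a polyhedral cone $D$, not necessarily convex, put

$$\mathcal S(D):=\{c\mid x\mapsto c^Tx\text{ has a local minimizer on }D\}.$$

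For polyhedral $X$, the cone $N(x,X)$ is the union of the regular normal cones to $\mathcal T(x,X)$ at all its points, see [8, Lemma 1]. In other words,

$$-N(x,X)=\mathcal S(\mathcal T(x,X)). \tag{4}$$

Let $\mathcal Z$ be the feasible set of (2), and let $z^*=(x^*,y^*)\in\mathcal Z$. We write $\mathcal I_g$ for the active indices of $g$. The sets $\alpha$, $\beta$, $\gamma$ contain the indices at which only $G_i$, both $G_i$ and $H_i$, or only $H_i$ vanish. With all gradients taken at $z^*$, *MPEC-ACQ* requires that $\mathcal T(z^*,\mathcal Z)$ be the solution set of

$$
\begin{gathered}
\nabla g_i^Td\le0\ \ (i\in\mathcal I_g),\qquad \nabla h_i^Td=0\ \ (\text{all }i),\\
\nabla G_i^Td=0\ \ (i\in\alpha),\qquad \nabla H_i^Td=0\ \ (i\in\gamma),\qquad
0\le\nabla G_i^Td\perp\nabla H_i^Td\ge0\ \ (i\in\beta).
\end{gathered}\tag{5}
$$

It always holds for affine constraints. Let

$$\mathbb M:=\{(a,b)\in\mathbb R^2\mid (a>0\wedge b>0)\vee ab=0\}.$$

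We denote by $\mathcal M(z^*)$ the set of all $c\in\mathbb R^n$ that admit a representation

$$(c,0)=\sum_{i\in\alpha\cup\beta}\lambda_i^G\nabla G_i+\sum_{i\in\gamma\cup\beta}\lambda_i^H\nabla H_i-\sum_{i\in\mathcal I_g}\lambda^g_i\nabla g_i-\sum_i\lambda_i^h\nabla h_i \tag{6}$$

with $\lambda^g\ge0$ and $(\lambda^G_i,\lambda^H_i)\in\mathbb M$ for $i\in\beta$. Thus $z^*$ is M-stationary if and only if $\nabla f(x^*)\in\mathcal M(z^*)$.

**Definition 2.1** *The constraint system of (2) is a* formulation *of $X$ if $\mathcal Z$ projects onto $X$ and MPEC-ACQ holds throughout $\mathcal Z$. It is* exact at $z^*$ *if $\mathcal M(z^*)\subseteq-N(x^*,X)$, and* exact *if this holds for all $z^*\in\mathcal Z$.*

The following standard argument will provide the positive halves of our results.

**Lemma 2.2** *Suppose that the constraint functions in (2) are affine, that those vanishing at any given feasible point have linearly independent gradients, and that the projection $\mathcal Z\to X$ is a homeomorphism. Then the formulation is exact.*

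**Proof.** Let $c\in\mathcal M(z^*)$, with multipliers as in (6). If one multiplier of a pair $i\in\beta$ is negative, the other is zero, and we mark the constraint belonging to the zero multiplier. Choose $d$ along which the marked constraints have derivative $1$ and all other active constraints have derivative $0$.

For small $t>0$, the point $z^t=(x^t,y^t):=z^*+td$ is feasible. It satisfies (6) with the same multipliers, and these are nonnegative on all pairs that remain degenerate. Since the constraints are affine, (6) shows that $z^t$ is a local minimizer of $c^Tx$ on $\mathcal Z$. Hence $x^t$ is a local minimizer on $X$, and $t\searrow0$ gives $-c\in N(x^*,X)$. $\square$

For the negative halves, it is convenient to have linear systems that consist of complementary pairs only.

**Definition 2.3** *A* model *over $\mathbb R^n$ consists of a finite-dimensional vector space $E$, a linear map $\pi:E\to\mathbb R^n$, and linear forms $u_i,v_i$ on $E$, $i=1,\dots,l$. We associate with it the sets*

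$$
\begin{aligned}
T&:=\{d\in E\mid 0\le u_i(d)\perp v_i(d)\ge0\ \ \forall i\},\\
\Lambda&:=\Big\{(c,a,b)\in\mathbb R^{n+2l}\ \Big|\ c^T\pi(d)=\sum_i[a_iu_i(d)+b_iv_i(d)]\ \ \forall d\in E\Big\},\\
\mathcal M&:=\{c\mid\exists(c,a,b)\in\Lambda:\ (a_i,b_i)\in\mathbb M\ \ \forall i\}.
\end{aligned}
$$

*It is an* exact model *of a polyhedral cone $D$ if $\pi(T)\subseteq D$ and $\mathcal M\subseteq\mathcal S(D)$.*

Note that $\Lambda$ is a linear space and $\mathcal M$ is a polyhedral cone. Any Euclidean space may take the place of $\mathbb R^n$.

**Lemma 2.4** *Let a formulation of $X$ be exact at $z^*$. Suppose that $\mathcal T(x^*,X)=D+W$, where the polyhedral cone $D$ lies in a subspace $V$, and $W$ is a subspace orthogonal to $V$. Then $D$ has an exact model over $V$.*

**Proof.** Let $E$ consist of all $(d,s,t)$ such that $d$ satisfies the linear equations in (5) and $\nabla g_j^Td+s_j+t_j=0$ for $j\in\mathcal I_g$. Take the pairs $(\nabla G_i^Td,\nabla H_i^Td)$, $i\in\beta$, and $(s_j,t_j)$, $j\in\mathcal I_g$. Put $\pi(d,s,t):=\Pi_V(d_x)$, where $d_x$ is the $x$-part of $d$.

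If $(d,s,t)\in T$, then $d$ solves (5), so MPEC-ACQ gives $d_x\in\mathcal T(x^*,X)$. Thus $\pi(T)\subseteq D$.

Now let $c\in\mathcal M$. Inserting $(0,e_j,-e_j)\in E$ into the identity defining $\Lambda$ shows that the two multipliers of the pair $(s_j,t_j)$ have a common value $\lambda^g_j$. Since $(\lambda_j^g,\lambda_j^g)\in\mathbb M$, this value is nonnegative. The identity then yields (6), the free multipliers coming from the linear equations in (5). Hence $c\in\mathcal M(z^*)\subseteq\mathcal S(D+W)$ by (4). As $c\in V$, we obtain $c\in\mathcal S(D)$. $\square$

For $\phi\in\{-1,0,1\}^l$, define the convex polyhedral cone

$$T_\phi:=\{d\in T\mid u_i(d)=0\text{ if }\phi_i\ne1,\ \ v_i(d)=0\text{ if }\phi_i\ne-1\}.$$

**Lemma 2.5** *Let $w_1,\dots,w_k\in\mathbb R^n$. Any model can be replaced, without enlarging $\pi(T)$ or $\mathcal M$, by one with the following properties:*

*(a) if $d\in T$ and $\pi(d)=0$, then $u_i(d)=v_i(d)=0$ for all $i$;*

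*(b) no function $x\mapsto w_j^Tx$ takes both signs on a set $\pi(T_\phi)$.*

**Proof.** Choose $\bar d\in T\cap\ker\pi$ such that $u_i(\bar d)+v_i(\bar d)>0$ for as many $i$ as possible. If $u_i(\bar d)>0$, delete the pair $i$ and restrict $E$ by the equation $v_i=0$. Proceed symmetrically if $v_i(\bar d)>0$.

If $d$ is feasible for the new model, then $d+t\bar d$ is feasible for the old one when $t$ is large. Hence $\pi(T)$ does not grow, and (a) follows from the choice of $\bar d$. A multiplier of the new model extends to the old one with a zero entry in each deleted pair. Hence $\mathcal M$ does not grow either.

Next, add pairs of variables $(s_j,t_j)$ subject to $s_j-t_j=w_j^T\pi(d)$. This gives (b) and preserves (a) and $\pi(T)$. The two multipliers of a new pair have sum zero, so they lie in $\mathbb M$ only if both vanish. Thus $\mathcal M$ is unchanged. $\square$

## 3 M-multipliers

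We begin with a piece of linear algebra that removes complementary pairs one at a time.

**Lemma 3.1** *Let $\kappa$ be a linear map from a finite-dimensional space $\Lambda$ onto $\mathbb R^n$. Let $A_i,B_i$, $i\in I$, be finitely many linear forms on $\Lambda$, all nonnegative at a point $\zeta^*$, and put*

$$\mathcal R:=\{\kappa(\zeta)\mid\zeta\in\Lambda,\ (A_i(\zeta),B_i(\zeta))\in\mathbb M\ \ \forall i\in I\}.$$

*Suppose there are a set $J\subseteq I$ with $|I\setminus J|\le q$ and forms $\psi_i\in\operatorname{span}\{A_i,B_i\}$, $i\in J$, which vanish at $\zeta^*$ and are linearly independent on $\ker\kappa$. Then there is a linear map $L:\mathbb R^n\to(\mathbb R^2)^q$ with*

$$L^{-1}(\mathbb M^q)\subseteq\mathcal R\qquad\text{and}\qquad L\kappa(\zeta^*)\ge0.$$

**Proof.** We use induction on $|I|$, and call $A_i$ and $B_i$ the *members* of pair $i$.

*Case 1: a member of some pair $j\in J$ vanishes at $\zeta^*$.* We may assume that $\psi_j$ is such a member. Indeed, if only one member vanishes, then $\psi_j$ is a multiple of it. If both vanish, at least one can replace $\psi_j$ without destroying independence.

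Now replace $\Lambda$ by $\ker\psi_j$ and delete $j$ from $I$ and $J$. The map $\kappa$ remains surjective because $\psi_j$ does not vanish on $\ker\kappa$. The other $\psi_i$ are independent on $\ker\kappa\cap\ker\psi_j$. The set $\mathcal R$ does not grow, since $\mathbb M$ contains both axes. The induction hypothesis applies.

*Case 2: $J=\emptyset$.* Then $|I|\le q$. If all members vanish on $\ker\kappa$, they are linear functions of $\kappa(\zeta)$. Padded with zero pairs, they form the required map $L$. This includes the case $I=\emptyset$.

Otherwise choose $w\in\ker\kappa$ at which some member is negative. Let $\zeta'=\zeta^*+tw$, with $t\ge0$ maximal such that all members are nonnegative at $\zeta'$. Then

$$\ell(\zeta')=0\quad\text{and}\quad\ell(w)<0\qquad\text{for a member $\ell$ of some pair $j$.} \tag{7}$$

Since $\kappa(\zeta')=\kappa(\zeta^*)$, it suffices to apply Case 1 at $\zeta'$ with $J=\{j\}$ and $\psi_j=\ell$.

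*Case 3: $J\ne\emptyset$, and all members of pairs in $J$ are positive at $\zeta^*$.* Fix $i\in J$. Choose $w\in\ker\kappa$ with $\psi_i(w)\neq0$ and $\psi_k(w)=0$ for $k\in J\setminus\{i\}$. After a change of sign, a member of pair $i$ is negative at $w$. Define $\zeta'$, $\ell$ and $j$ as in (7).

If $j\notin J\setminus\{i\}$, replace $i$ by $j$ in $J$ and put $\psi_j:=\ell$. If $j\in J\setminus\{i\}$, replace $\psi_i$ by $\psi_i':=B_i(\zeta')A_i-A_i(\zeta')B_i$. Since $\psi_i$ is a multiple of $B_i(\zeta^*)A_i-A_i(\zeta^*)B_i$, we have

$$\psi_i'(w)=B_i(\zeta^*)A_i(w)-A_i(\zeta^*)B_i(w)\ne0.$$

In both situations the new form is nonzero at $w$, while the retained forms vanish there. So the forms are again independent on $\ker\kappa$. They all vanish at $\zeta'$, and Case 1 applies at $\zeta'$. $\square$

For the rest of this section we fix the following data:

- a model and a closed cone $D$ with $\pi(T)\subseteq D$;
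- a vector $\hat c\in D^*$, together with the set $\hat D:=\{x\in D\mid\hat c^Tx=0\}$;
- convex polyhedral cones $K_1,\dots,K_m\subseteq\mathbb R^n$ of dimension at most $q$, with union $K$;
- a piecewise linear map $\mu:\mathbb R^n\to\mathbb R^n$ such that

$$\mu(\hat D)\subseteq K\qquad\text{and}\qquad\mu(x)^Tx>0\quad\forall x\in\hat D\setminus\{0\}. \tag{8}$$

We call the model *adapted* if it has property (a) of Lemma 2.5 and if, for every $\phi$, the map $\mu$ is linear on $\pi(T_\phi)$ and

$$\mu(x)^Tx'>0\qquad\text{for all nonzero }x,x'\in\pi(T_\phi)\cap\hat D. \tag{9}$$

Every model can be made adapted by Lemma 2.5. Indeed, the pairs of unit vectors $x,x'\in\hat D$ with $\mu(x)^Tx'\le0$ form a compact set. By (8), each such pair has $x\ne x'$, so $w=x-x'$ satisfies $w^Tx>0>w^Tx'$. Finitely many vectors $w$ therefore separate all these pairs. We apply Lemma 2.5 to these vectors and to the normals of the inequalities defining the linear pieces of $\mu$.

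**Lemma 3.2** *Let the model be adapted, and let $\rho>0$. Then the map $\kappa:\Lambda\to\mathbb R^n$, $\kappa(c,a,b):=c$, is surjective. Moreover, there are $\delta>0$ and a continuous map $\xi=(c,a,b):[-1,1]^l\to\Lambda$ such that*

$$
\begin{gathered}
c(\theta)\in\hat c+K,\qquad\|c(\theta)-\hat c\|\le\rho,\\
a_i(\theta)\ge3\delta\ \text{ if }\theta_i=1,\qquad b_i(\theta)\ge3\delta\ \text{ if }\theta_i=-1.
\end{gathered}
$$

**Proof.** For each $\phi$, choose $x^\phi\in\pi(T_\phi)\cap\hat D$, nonzero if possible, and put $c^\phi:=\hat c+\mu(x^\phi)$. Consider finitely many nonzero generators of $\pi(T_\phi)$. On each of them, either $\hat c$ is positive, or $\hat c$ vanishes and $\mu(x^\phi)$ is positive by (9). After scaling $x^\phi$ down, we therefore have $\|\mu(x^\phi)\|\le\rho$ and

$$(c^\phi)^Tx>0\qquad\forall x\in\pi(T_\phi)\setminus\{0\}. \tag{10}$$

For $\phi=0$, the set $T_\phi$ is the common kernel of all $u_i,v_i$. By (10), $\pi$ vanishes on this subspace. Hence $\kappa$ is surjective.

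Applying (10) and Lemma 2.5 (a) to finitely many generators of each $T_\phi$, we find $\delta>0$ with

$$(c^\phi)^T\pi(d)\ge3\delta\sum_i[u_i(d)+v_i(d)]\qquad\forall d\in T_\phi .$$

Farkas' lemma gives $\xi^\phi=(c^\phi,a^\phi,b^\phi)\in\Lambda$ with $a_i^\phi\ge3\delta$ if $\phi_i=1$ and $b^\phi_i\ge3\delta$ if $\phi_i=-1$. Define

$$\xi(\theta):=\sum_\phi\omega_\phi(\theta)\xi^\phi,\qquad\omega_\phi(\theta):=\prod_i\max\{0,1-|\theta_i-\phi_i|\}.$$

The weights sum to one. If $\omega_\phi(\theta)>0$ and $|\theta_i|=1$, then $\phi_i=\theta_i$. This gives the stated inequalities.

Finally, $\omega_\phi(\theta)>0$ implies $T_\phi\subseteq T_{\operatorname{sgn}\theta}$. All $x^\phi$ with positive weight thus lie in the convex cone $\pi(T_{\operatorname{sgn}\theta})\cap\hat c^\perp\subseteq\hat D$, on which $\mu$ is linear. Hence $c(\theta)-\hat c=\mu\big(\sum_\phi\omega_\phi(\theta)x^\phi\big)\in K$. $\square$

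We now apply the fixed point argument. Put $\Lambda_j:=\kappa^{-1}(\operatorname{span}K_j)$.

**Lemma 3.3** *In the situation of Lemma 3.2, let $\tilde c\in\mathbb R^n$. For every small $\varepsilon>0$ there are a point $\xi^\varepsilon=(c,a,b)\in\Lambda$, an index $j$, and a partition $I_0,I_1,I_2$ of $\{1,\dots,l\}$ such that:*

*(a) the vector $c-\hat c-\varepsilon\tilde c$ lies in $K_j$ and has norm at most $\rho$;*

*(b) $a_i=0$ on $I_0$, $\ a_i=b_i\ge0$ on $I_1$, and $a_i,b_i\ge\delta$ on $I_2$;*

*(c) the linear forms $a_i$, $i\in I_0$, and $a_i-b_i$, $i\in I_1$, are linearly independent on $\Lambda_j$.*

*The points $\xi^\varepsilon$ are bounded as $\varepsilon\searrow0$.*

**Proof.** Choose $\tilde\xi\in\Lambda$ with $\kappa(\tilde\xi)=\tilde c$, and let $\varepsilon\|\tilde\xi\|\le\delta$. For $r\in\mathbb R^l$ with $\|r\|\le\delta$, define

$$\Phi_i(\theta):=a_i-\max\{0,b_i\}-r_i,\qquad\text{where }(c,a,b)=\xi(\theta)+\varepsilon\tilde\xi.$$

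By Brouwer's theorem, the map $\theta\mapsto\Pi_{[-1,1]^l}(\theta-\Phi(\theta))$ has a fixed point $\theta$. The corresponding point $(c,a,b)$ satisfies (a) for some $j$, and it lies in a bounded set independent of $r$ and $\varepsilon$.

If $\Phi_i(\theta)<0$, then $\theta_i=1$, so $a_i\ge2\delta$ and consequently $b_i\ge\delta$. If $\Phi_i(\theta)>0$, then $\theta_i=-1$, so $b_i\ge2\delta$ and consequently $a_i\ge\delta$. These indices form $I_2$. The others split into sets $I_0$ and $I_1$ with

$$a_i=r_i\quad(i\in I_0),\qquad a_i-b_i=r_i,\ \ b_i\ge0\quad(i\in I_1).$$

By (a), the point $(c,a,b)$ lies in a translate of $\Lambda_j$ that does not depend on $r$. If (c) fails, then $r$ therefore lies on an affine hyperplane determined by $\varepsilon$, $j$, $I_0$ and $I_1$. For fixed $\varepsilon$ there are only finitely many such hyperplanes. Let $r\to0$ outside their union, and pass to a subsequence along which $j$ and the partition are constant and $(c,a,b)$ converges. The limit has the required properties. $\square$

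Since $d=0$ minimizes $\hat c^T\pi(d)$ on $T$, we have $\hat c\in\mathcal M$ by [6, Theorem 3.9]. We write $\hat{\mathcal M}:=\mathcal T(\hat c,\mathcal M)$. For $\hat c=0$, this is just $\mathcal M$. Note that the number $l$ of pairs does not enter the following result.

**Theorem 3.4** *For any model and data as in (8), at least one of the following holds.*

*(a) There are an index $j$, a nonzero $\bar c\in K_j\cap\hat{\mathcal M}$, and a linear subspace $P\subseteq\mathcal T(\bar c,\hat{\mathcal M})$ with $P+\operatorname{span}K_j=\mathbb R^n$.*

*(b) For every $\tilde c\in\mathbb R^n$ there are $c^*\in\tilde c+K$ and a linear map $L:\mathbb R^n\to(\mathbb R^2)^q$ with $L^{-1}(\mathbb M^q)\subseteq\hat{\mathcal M}$ and $Lc^*\ge0$.*

**Proof.** Both statements persist when $\mathcal M$ is enlarged, so we may assume that the model is adapted. Choose $\rho>0$ such that $\mathcal M$ and $\hat c+\hat{\mathcal M}$ coincide within distance $2\rho$ of $\hat c$.

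Let $\tilde c$ be given. Apply Lemma 3.3 along a sequence $\varepsilon\searrow0$ on which $j,I_0,I_1,I_2$ are constant and $\xi^\varepsilon$ converges. The limit has the form $\bar\xi=(\hat c+\bar c,\bar a,\bar b)$ with $\bar c\in K_j$ and $\|\bar c\|\le\rho$.

Put $I:=I_0\cup\{i\in I_1\mid\bar a_i=0\}$, and define linear forms on $\Lambda$ by

$$(A_i,B_i):=(a_i,-a_i)\quad(i\in I_0),\qquad(A_i,B_i):=(a_i,b_i)\quad(i\in I\setminus I_0).$$

All these forms vanish at $\bar\xi$. By Lemma 3.3 (c), the differences $A_i-B_i$ are independent on $\Lambda_j$. With $\mathcal R$ as in Lemma 3.1, we claim that $\bar c\in\hat{\mathcal M}$ and

$$\mathcal R\subseteq\mathcal T(\bar c,\hat{\mathcal M}). \tag{11}$$

To see this, let $\zeta\in\Lambda$ satisfy $(A_i(\zeta),B_i(\zeta))\in\mathbb M$ for all $i\in I$, and consider $\bar\xi+t\zeta$ for small $t\ge0$. For $i\in I_0$, its component $a_i$ is zero. For $i\in I\setminus I_0$, its $i$-th pair is $t(A_i(\zeta),B_i(\zeta))\in\mathbb M$. For $i\notin I$, both components are positive. Hence $\hat c+\bar c+t\kappa(\zeta)\in\mathcal M$, and the claim follows from the choice of $\rho$.

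Suppose that $\bar c\ne0$. One at a time, replace each form $A_i-B_i$ by $A_i$ or $B_i$ so that independence on $\Lambda_j$ is preserved. The common kernel $\Lambda'$ of the resulting forms satisfies $\Lambda'+\Lambda_j=\Lambda$. Then $P:=\kappa(\Lambda')$ is contained in $\mathcal R$, and (a) holds.

Suppose that $\bar c=0$. Take one $\varepsilon$ from the sequence and put $\zeta^*:=(\xi^\varepsilon-\bar\xi)/\varepsilon$. Then $c^*:=\kappa(\zeta^*)\in\tilde c+K_j$, and $A_i(\zeta^*)=B_i(\zeta^*)\ge0$ for all $i\in I$. The space $\ker\kappa$ has codimension at most $q$ in $\Lambda_j$. After at most $q$ of the forms $\psi_i:=A_i-B_i$ are discarded, the rest are therefore independent on $\ker\kappa$. Lemma 3.1 and (11) now provide the map $L$ required in (b).

Thus, if (a) fails, the conclusion of (b) holds for every $\tilde c$. $\square$

## 4 Exact Formulations

In both applications we place $K$ in the boundary of a dual cone, in such a way that exactness rules out alternative (a). The following observation is used to treat alternative (b).

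**Lemma 4.1** *Let $w_1,\dots,w_k\in\mathbb R^n$, and let $Y$ be a convex set. Suppose that every $c\in Y$ satisfies $w_j^Tc\ge0$ for all $j$ or $w_j^Tc=0$ for some $j$. If $Y$ contains a point $c^*$ with $w_j^Tc^*>0$ for all $j$, then $w_j^Tc\ge0$ for all $j$ and all $c\in Y$.*

**Proof.** If $c\in Y$ violates one of these inequalities, so do infinitely many points of the segment from $c^*$ to $c$. Each of them lies on some hyperplane $w_j^\perp$. But each such hyperplane meets the segment at most once. $\square$

**Theorem 4.2** *Let $\mathcal F$ be a family of nonempty subsets of $\{1,\dots,n\}$, none containing another, and let*

$$X:=\Big\{x\in\mathbb R^n_+\ \Big|\ \prod_{j\in F}x_j=0\ \ \forall F\in\mathcal F\Big\}.$$

*Then $X$ has an exact formulation in the sense of Definition 2.1 if and only if the members of $\mathcal F$ are pairwise disjoint. If they are not, there is a point $x^*\in X$ such that no formulation is exact at any feasible point $(x^*,y^*)$.*

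**Proof.** Let the members be disjoint. Impose $x_j\ge0$ for each index that belongs to no member. For each $F=\{j_1,\dots,j_k\}\in\mathcal F$, introduce new variables $y_1,\dots,y_k$ and the constraints

$$y_1=x_{j_1},\qquad0\le y_{i-1}-y_i\ \perp\ x_{j_i}-y_i\ge0\quad(i=2,\dots,k),\qquad y_k=0.$$

They say that $y_i=\min\{x_{j_1},\dots,x_{j_i}\}$ and $\min_{j\in F}x_j=0$. The $2k$ linear functions involved vanish together only if all $2k$ variables vanish, so they are independent. Lemma 2.2 applies.

Now let $F_1\ne F_2$ be intersecting members with $|F_1\cup F_2|$ as small as possible. After renumbering,

$$1\in F_1\cap F_2,\qquad2\in F_1\setminus F_2,\qquad3\in F_2\setminus F_1.$$

Put $R:=(F_1\cup F_2)\setminus\{1,2,3\}$. We claim that none of the sets $R\cup\{i\}$, $i=1,2,3$, contains a member $F$ of $\mathcal F$. Such an $F$ would differ from $F_1$ and $F_2$. It would be contained in neither, so it would meet both. For $i=1,2$ the union $F\cup F_1$ omits $3$, and for $i=3$ the union $F\cup F_2$ omits $2$. This contradicts minimality.

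Hence $x^*:=\sum_{j\in R}e_j$ lies in $X$. We have $\mathcal T(x^*,X)=D+W$ with $W:=\operatorname{span}\{e_j\mid j\in R\}$, $V:=W^\perp$, and

$$D:=\{x\in V\mid x\ge0,\ R\cup\operatorname{supp}x\text{ contains no member of }\mathcal F\}.$$

The cone $D$ contains $e_1,e_2,e_3$, and $x_1x_2=x_1x_3=0$ on $D$. By Lemma 2.4, it suffices to show that $D$ has no exact model over $V$. Assume that it has one.

Let $\hat c$ be the sum of the $e_j$ with $j\notin F_1\cup F_2$. If $x$ is a local minimizer of $c^Tx$ on $D$, then $c_j=0$ for all $j\in\operatorname{supp}x$. For $c\in V$ near $\hat c$ with $c_1c_2c_3\ne0$, this forces $x=0$ and thus $c_1,c_2,c_3\ge0$. Exactness therefore gives

$$\hat{\mathcal M}\subseteq N_0:=\{c\in V\mid c_1,c_2,c_3\ge0\ \text{ or }\ c_1c_2c_3=0\}.$$

Condition (8) holds with $q=1$ and

$$\mu(x):=x_1e_1+(x_2+x_3)(e_2+e_3),\qquad K_1:=\mathbb R_+e_1,\qquad K_2:=\mathbb R_+(e_2+e_3).$$

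At a nonzero $\bar c\in K_j$, the cone $\mathcal T(\bar c,N_0)$ equals $\{c\in V\mid(c_2,c_3)\in\mathbb M\}$ for $j=1$ and $\{c\in V\mid c_1\ge0\}$ for $j=2$. In either case it is a proper subset of $V$ that is invariant under addition of $\operatorname{span}K_j$. This excludes alternative (a) of Theorem 3.4.

So (b) holds, and we take $\tilde c=e_1+e_2+e_3$. The convex cone $Y:=\{c\mid Lc\ge0\}$ lies in $N_0$ and contains a point with $c_1,c_2,c_3\ge1$. By Lemma 4.1, we have $c_1,c_2,c_3\ge0$ on $Y$. But $L$ has rank at most two, so $\ker L\subseteq Y$ contains a line in $\operatorname{span}\{e_1,e_2,e_3\}$. This is a contradiction. $\square$

**Corollary 4.3** *None of the following conditions on $x\in\mathbb R^n_+$ has an exact formulation:*

*(a) a list of conditions $x_ix_j=0$, $i\ne j$, in which some variable has two different partners;*

*(b) at most $k$ components are nonzero, where $1\le k\le n-2$;*

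*(c) at most two components are nonzero and these are adjacent, where $n\ge4$.*

**Proof.** In each case two of the minimal forbidden supports intersect. $\square$

We turn to variational inequalities. A nonempty convex polyhedron $\Omega$ is *simple* if it has a description by affine equations and inequalities whose active gradients are linearly independent at every point of $\Omega$. We write

$$\operatorname{gph}N_\Omega:=\{(w,v)\mid w\in\Omega,\ v\in N(w,\Omega)\}.$$

The *critical cone* at $x^*=(w^*,v^*)\in\operatorname{gph}N_\Omega$ is $\mathcal C:=\mathcal T(w^*,\Omega)\cap(v^*)^\perp$. Its *pointed part* is $\mathcal C\cap(\operatorname{lin}\mathcal C)^\perp$, where $\operatorname{lin}\mathcal C:=\mathcal C\cap(-\mathcal C)$. The reduction lemma of [5], see also [8, Proposition 3], gives

$$\mathcal T(x^*,\operatorname{gph}N_\Omega)=\operatorname{gph}N_{\mathcal C}. \tag{12}$$

We can now prove our main result. Its sufficiency part is known, see [1].

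**Theorem 4.4** *Let $\Omega$ be a nonempty convex polyhedron. Then $X:=\operatorname{gph}N_\Omega$ has an exact formulation in the sense of Definition 2.1 if and only if $\Omega$ is simple. Moreover, if some formulation is exact at a point $(x^*,y^*)$, then the pointed part of the critical cone at $x^*$ is simplicial.*

**Proof.** Let $\Omega=\{w\mid Aw\le a,\ Bw=b\}$ be a description with independent active gradients, and consider the KKT system

$$Bw=b,\qquad v=A^T\nu+B^T\eta,\qquad0\le\nu\perp a-Aw\ge0.$$

Its active gradients with respect to $(w,v,\nu,\eta)$ are independent, because $v$ occurs only in the second equation. The multipliers $(\nu,\eta)$ are unique and locally bounded, hence continuous on $X$. By Lemma 2.2, this formulation is exact.

Now suppose that $\Omega$ is not simple. Describe it by independent equations for its affine hull and one inequality for each facet. At some point $w^*$ the active gradients are dependent. The pointed part of $\mathcal T(w^*,\Omega)$ then has more facets than its dimension, so it is not simplicial. Since $\mathcal T(w^*,\Omega)$ is the critical cone at $(w^*,0)$, only the last assertion of the theorem remains to be proved.

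Let a formulation be exact at $(x^*,y^*)$, and let $C$ be the pointed part of the critical cone $\mathcal C$. We identify $\operatorname{span}C$ with $\mathbb R^q$ and take $C^*$ in this space. Both $C$ and $C^*$ are pointed and have nonempty interior. Up to the sign of the second component, $\operatorname{gph}N_{\mathcal C}$ is the orthogonal sum of $\operatorname{lin}\mathcal C\times\mathcal C^\perp$ and

$$D:=\{(s,t)\in C\times C^*\mid s^Tt=0\}.$$

By (12) and Lemma 2.4, $D$ has an exact model over $\mathbb R^{2q}$. Put $Q:=C\times C^*$, so that $Q^*=C^*\times C$. Let $w_1,\dots,w_k$ generate the extreme rays of $Q$.

*Step 1: two properties of $\mathcal M$.* We show that every $c=(\sigma,\tau)\in\mathcal M$ satisfies

$$\sigma^T\tau\ge0, \tag{13}$$

$$c\in Q^*\quad\text{or}\quad w_j^Tc=0\text{ for some }j. \tag{14}$$

By exactness, $\sigma^Ts+\tau^Tt$ has a local minimizer $(s,t)$ on $D$. Put $\Gamma:=(C\cap t^\perp)+\mathbb Rs$, so that $\Gamma^*=(C^*\cap s^\perp)+\mathbb Rt$. The directions in $\Gamma\times\{0\}$ and $\{0\}\times\Gamma^*$ are feasible at $(s,t)$. Hence $\sigma\in\Gamma^*$ and $\tau\in\Gamma$, which gives (13).

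If $(s,t)=0$, then $c\in Q^*$. If $s\ne0$, write $s$ as a positive combination of extreme generators of $C$. These lie in $C\cap t^\perp$, so $\sigma$ is nonnegative on them. As $\sigma^Ts=0$, it vanishes on them. The case $t\ne0$ is symmetric, and (14) follows.

*Step 2: the data for Theorem 3.4.* We take $\hat c=0$ and

$$\mu(s,t):=\big(\Pi_{C^*}(s-t),\ \Pi_C(t-s)\big).$$

Let $(s,t)\in D$ and $(\sigma,\tau)=\mu(s,t)$. Moreau's decomposition gives $s+\tau=t+\sigma$ and $\sigma^T\tau=0$. Therefore

$$\sigma^Ts+\tau^Tt=(s+\tau)^T(t+\sigma)=\|s+\tau\|^2=\|t+\sigma\|^2.$$

Since $C$ and $C^*$ are pointed, this is positive unless $s=t=0$. Moreover, $(\sigma,\tau)$ lies in one of the cones

$$K_F:=(C^*\cap F^\perp)\times F,\qquad F\text{ a face of }C.$$

These have dimension at most $q$ and are contained in $Q^*$. Thus (8) holds.

*Step 3: alternative (a) fails.* Let $\bar c=(\bar\sigma,\bar\tau)\in K_F\cap\mathcal M$ be nonzero. The nonzero linear form $(\sigma,\tau)\mapsto\bar\tau^T\sigma+\bar\sigma^T\tau$ vanishes on $\operatorname{span}K_F$. By (13) and $\bar\sigma^T\bar\tau=0$, it is nonnegative on $\mathcal T(\bar c,\mathcal M)$. It therefore vanishes on every subspace $P$ of this cone, and $P+\operatorname{span}K_F\ne\mathbb R^{2q}$.

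*Step 4: alternative (b) makes $C$ simplicial.* Take $\tilde c$ in the interior of $Q^*$. Then $c^*$ is an interior point as well. By (14) and Lemma 4.1,

$$Y:=\{c\mid Lc\ge0\}\subseteq Q^*.$$

Since $Q^*$ is pointed, the square matrix $L$ is nonsingular.

Let $p^T$ be a row of $L$. Let $Y'$ consist of all $c\in p^\perp$ at which the $2q-2$ rows belonging to the other pairs are nonnegative. Then $Y'\subseteq L^{-1}(\mathbb M^q)\subseteq\mathcal M$. The convex cone $Y'$ has nonempty interior in $p^\perp$. It also contains a line, because the partner of $p^T$ is unrestricted. So $Y'\not\subseteq Q^*$, and $Y'\setminus Q^*$ has nonempty interior in $p^\perp$.

By (14), this set is covered by the hyperplanes $w_j^\perp$. Hence $p$ is a multiple of some $w_j$. The factor is positive, since $p^Tc^*\ge0$ and $w_j^Tc^*>0$. Thus all rows of $L$ belong to $Q$, which gives $Q^*\subseteq Y$.

We conclude that $Q^*=Y$ is simplicial, and so is its face $\{0\}\times C$. $\square$

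Theorem 4.4 applies, for instance, to a pyramid over a square. No MPEC satisfying MPEC-ACQ describes the graph of its normal cone mapping without additional M-stationary points.

For affine formulations, these points can be interpreted by means of the perturbed systems used in [6] to define MPEC-calmness. Let $c\in\mathcal M(z^*)$ with $-c\notin N(x^*,X)$. Add an arbitrarily small positive constant to each constraint marked as in the proof of Lemma 2.2. Then $z^*$ remains feasible and becomes a local minimizer of $c^Tx$. The original problem, however, has no local minimizer in a whole neighborhood of $x^*$. The vector $c$ may depend on the formulation and on $y^*$.

We also note that MPEC-ACQ cannot be weakened to a Guignard-type condition in Definition 2.1. The set in the introductory example is described by the ordinary constraints $x\ge0$ and $x_1x_2=x_1x_3=x_2x_3=0$. This system satisfies the Guignard constraint qualification everywhere, and all its KKT points satisfy (3). Its linearized cone at the origin is the whole orthant, so Lemma 2.4 does not apply.

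## 5 Conclusion

Complementarity constraints can represent every finite union of polyhedra. Under MPEC-ACQ, however, they cannot always do so without creating M-stationary points. For normal cone graphs of convex polyhedra and for support restrictions on nonnegative variables, we determined exactly when this is possible. In both classes, either an elementary affine formulation with independent active gradients is exact, or no formulation is. Theorem 3.4 is not restricted to these classes, but we do not have a characterization of all polyhedral sets that admit an exact formulation.
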